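# Wireless Federated Conformal Prediction with Channel-Noise Privacy: At Fixed Accuracy and High Resolution, Two Scores per Device Replace Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless federated conformal prediction (WFCP) calibrates a set predictor from a single over-the-air transmission of local score histograms. Its authors left open whether the channel noise can also provide privacy. In this paper, we determine how much calibration data this requires. Each device holds $n$ i.i.d. scores quantized to $M$ levels, and the Gaussian channel noise alone must ensure $\mu$-Gaussian differential privacy for each score, with $\mu\le1$. The threshold must be reliable and, with high probability, lie between the $(1-\alpha)$- and $(1-\alpha+\epsilon)$-quantiles. For fixed $n\ge2$, $\alpha$ and $\epsilon$, we prove that the minimum number of scores is $(2+o(1))\sqrt{\ln M}/(\epsilon\mu)$ as $M\to\infty$. A one-shot protocol attains this value, and feedback cannot improve the constant. By comparison, WFCP's correction requires order $\sqrt M/\mu$ scores, and every encoder that is linear in the local histogram requires order at least $\ln M/(\epsilon\mu)$. The gain comes from coding comparisons between two scores on the same device. For fixed $\alpha$, we also characterize the one-shot optimum for all $n$, $M$, $\mu$ and small enough $\epsilon$, up to a factor polynomial in $\ln\ln M$ and in the logarithms of the inverse accuracy and failure probability.

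## I. Introduction

*Conformal prediction* (CP) turns a pre-trained model into a set predictor that covers the true label with a prescribed probability [2]. It does so by comparing nonconformity (NC) scores with a quantile of the scores of calibration data. This paper studies the cost of finding that quantile when the calibration data are private and reach the server through a shared noisy channel.

### A. Wireless Federated Conformal Prediction

In WFCP [1], devices quantize their scores to $M$ levels and transmit their histograms simultaneously by *type-based multiple access* (TBMA) [3]. The server compensates for the noise by raising the quantile level, with a correction proportional to $M$. Reference [1] ends by proposing a private version in which the channel noise masks the data, as in [4].

Two questions follow. How far can the dependence on $M$ be reduced? And is anything lost by transmitting only once?

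### B. Coding Pairs of Scores

Write each quantized score with $L=\lceil\log_2M\rceil$ binary digits. A device holding one score cannot tell which digits matter for the quantile, so it spreads its signal over all of them. This inflates the noise on each digit by $\sqrt L$, and summing over the digits costs another factor $\sqrt L$. Interactive binary search avoids the second factor.

Two scores on the same device share a prefix and then separate at a single digit. The device can concentrate its signal there. We show that, at fixed accuracy, this removes the second factor without any interaction.

### C. Related Work

*Federated and private CP.* Reference [6] introduced a one-shot quantile-of-quantiles protocol and a locally private variant. Later work covers message passing [7] and group-conditional coverage [8]. Private CP with a trusted curator is studied in [9], [10]. These works do not give lower bounds for a shared Gaussian channel.

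*Private quantiles.* Under Gaussian-type privacy, packing arguments show that a curator needs order $\sqrt L$ samples [11]. The one-shot methods we know of that release a noisy sum are tree and matrix mechanisms [12], [13]. They are linear in the histogram, and their error is governed by the factorization norm of prefix sums, which has order $L$ [14]. In the local model with one sample per user, non-interactive protocols are provably worse than interactive ones [15], [16]. The case $n=1$ of our Theorem 2 is a Gaussian-channel analogue of that separation. Our main results show that the separation disappears at fixed accuracy when $n\ge2$, and locate the transition. Reference [17] reaches curator accuracy with one-shot clients, but uses two servers running a secure computation.

*Techniques.* Pairing samples and examining their common prefix comes from the curator's interior-point algorithm of [18]. Prefix-tree search is standard for heavy hitters [19]. Our lower bounds use the hypothesis-testing converse of [20] and a Hilbert-matrix argument of the kind used for thresholds in [21].

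### D. Contributions and Organization

The main contributions are as follows.

- We introduce *pairwise WFCP*, a reliable one-shot protocol. For fixed $n\ge2$ and fixed accuracy, it needs $(2+o(1))\sqrt{\ln M}/(\epsilon\mu)$ scores as $M\to\infty$.
- We prove that this constant is optimal among all protocols protected by the channel noise alone, including those with feedback.
- We characterize the one-shot optimum at all accuracy levels, up to the logarithmic factor in Theorem 4. It has three regimes, determined by $(n-1)\epsilon$.
- For fixed $n\ge2$, fixed accuracy and low per-device energy, we show that the order of the optimal energy requirement is $\ln M$, against $M$ for WFCP, even if privacy is not required.

Sec. II defines the problem, and Sec. III reviews WFCP and tree search. Sec. IV gives the lower bounds. Sec. V presents pairwise WFCP, and Sec. VI treats all accuracy levels. Sec. VII concludes the paper. The theorems are proved in the Appendix.

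## II. Setting and Problem Definition

### A. Setting

Let $m(x,y)\in[M]=\{1,\dots,M\}$ be the quantized NC score of input $x$ and label $y$. The server selects a threshold $\theta\in[M]$ and outputs
$$\Gamma(x)=\{y: m(x,y)\le\theta\}.$$

### B. Data Model

There are $K$ active devices. Device $k$ holds a vector $\boldsymbol s_k$ of $n$ scores, and $N=Kn$. Calibration and test scores are i.i.d. from an unknown law $p$ on $[M]$, with distribution function $F$ and quantiles $Q(t)=\min\{m:F(m)\ge t\}$. Put $q=1-\alpha$.

A protocol is *reliable* if, for every $p$,
$$\Pr(y\in\Gamma(x))=\mathbb E[F(\theta)]\ge q. \tag{1}$$
This is the guarantee of [1]. Since $\theta=M$ satisfies it trivially, we also call a protocol *accurate* if, for every $p$,
$$\Pr\big(Q(q)\le\theta\le Q(q+\epsilon)\big)\ge1-\delta. \tag{2}$$
The event in (2) says that $F(\theta)\ge q$ and $F(\theta-1)<q+\epsilon$. On this event, $\Gamma(x)$ lies between the oracle sets of levels $q$ and $q+\epsilon$ for every $x$.

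### C. Communication Model

After channel inversion as in [1] and normalization of the noise, the server receives
$$\boldsymbol v=\sum_{k=1}^K\phi_k(\boldsymbol s_k)+\boldsymbol z,\qquad \boldsymbol z\sim\mathcal N(\boldsymbol 0,\mathbf I_T). \tag{3}$$
The number $T$ of channel uses is unrestricted. The encoders $\phi_k$ are arbitrary and may depend on a random seed that is independent of the data.

A protocol has *influence* $\mu$ if, for every $k$ and every seed,
$$\|\phi_k(\boldsymbol s)-\phi_k(\boldsymbol s')\|\le\mu\quad\text{whenever $\boldsymbol s,\boldsymbol s'$ differ in one score.} \tag{4}$$
Condition (4) says exactly that, given the seed, $\boldsymbol v$ satisfies $\mu$-Gaussian differential privacy (GDP) [5] under replacement of one score. Thus the channel noise is the only source of privacy.

A protocol *with feedback* uses (3) in finitely many rounds, with encoders that may depend on all earlier channel outputs. Round $i$ has a prescribed influence $\mu_i$, and $\sum_i\mu_i^2\le\mu^2$.

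Throughout the paper, we assume
$$M\ge8,\qquad 0<\epsilon\le\tfrac12\min\{\alpha,1-\alpha\},\qquad 0<\delta\le\tfrac14,\qquad 0<\mu\le1.$$
We write $N^*$ for the smallest multiple $N$ of $n$ that admits a reliable and accurate one-shot protocol of influence $\mu$. The letters $c$ and $C$, when used as constants, are positive and absolute.

## III. Background on WFCP and Tree Search

### A. The WFCP Benchmark

Let $E$ be the largest received energy of a device divided by the noise power. In [1], $E=h_{\min}^2T\,\mathrm{SNR}$. WFCP gives each score amplitude $\sqrt E/n$ on one of $M$ orthogonal codewords, so its influence is $\mu=\sqrt{2E}/n$. The correction in [1, Theorem 2] then equals
$$\alpha-\alpha_c=\frac{M}{2\alpha(N+1)^2\mu^2}. \tag{5}$$
Keeping it below $\epsilon$ requires $N+1\ge\sqrt{M/(2\alpha\epsilon)}/\mu$.

Our protocols also send counts on orthogonal codewords. Suppose that replacing one score changes a device's vector of counts by at most $\Delta$ in norm. Sending that vector with amplitude $\mu'/\Delta$ uses influence $\mu'$, and the server obtains each total count with independent $\mathcal N(0,\Delta^2/\mu'^2)$ noise. The squared influences of different vectors add.

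### B. Set Prediction via Tree Search

Pad $[M]$ on the right with levels of zero mass. Arrange the levels as the leaves of an ordered tree, so that each node is an interval. For a node $u$, let $w_u$ be its mass, let $a_u$ be the mass to its left, and put $b_u=a_u+w_u$.

Fix $0<\eta\le\epsilon/8$, and suppose the server has estimates $\hat b_c$ for the children $c$ of each node. Starting from the root, it repeats the following steps.

1. Find the leftmost child $c$ of the current node with $\hat b_c\ge q+2\eta$.
2. If $\hat b_c\le q+\epsilon-2\eta$, or if $c$ is a leaf, output the right end of $c$. Otherwise, move to $c$.

If a step is undefined or the output exceeds $M$, the server outputs $M$.

**Lemma 1.** *Suppose that, for every $p$, with probability at least $1-\min\{\delta,\eta\}$, we have $|\hat b_c-b_c|\le\eta$ for all children $c$ of all nodes $u$ with $w_u\ge\epsilon-6\eta$. Then the search is reliable and accurate.*

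*Proof:* On the stated event, we show that the current node satisfies $a_u<q+3\eta$ and $b_u>q+\epsilon-3\eta$. This holds at the root.

If it holds at $u$, then $w_u>\epsilon-6\eta$, so the estimates of its children are good. The last child has estimate above $q+\epsilon-4\eta\ge q+2\eta$, so step 1 finds a child $c$.

If $\hat b_c\le q+\epsilon-2\eta$, then $F(\theta)=b_c\in[q+\eta,q+\epsilon-\eta]$. Otherwise, $b_c>q+\epsilon-3\eta$. Moreover, $a_c<q+3\eta$, because $a_c$ equals either $a_u$ or the value $b$ of a rejected sibling. Thus the invariant passes to $c$, also when $c$ is a leaf.

In every case, $F(\theta)\ge q+\eta$ and $F(\theta-1)<q+\epsilon$. This proves (2), and $\mathbb E[F(\theta)]\ge(q+\eta)(1-\eta)\ge q$ proves (1). ∎

## IV. Lower Bounds

### A. Protocols with Feedback

Let $\Phi$ be the standard normal distribution function, and put $t_M=\Phi^{-1}(1-1/(M-2))$.

**Theorem 1.** *Every accurate protocol of influence $\mu$, with or without feedback, satisfies*
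$$1-\delta\le\mathbb E\big[\Phi\big(B\mu/\sqrt2-t_M\big)\big],\qquad B\sim\mathrm{Bin}(N,\epsilon). \tag{6}$$
*Consequently, $N\ge c\sqrt L/(\epsilon\mu)$. Moreover, $N\ge(2-o(1))\sqrt{\ln M}/(\epsilon\mu)$ as $M\to\infty$, uniformly in $n$ and $\mu$.*

*Proof:* See Appendix A.

For an arbitrary $\mu$-GDP mechanism run by a trusted curator, the usual packing argument gives (6) with $B\mu$ in place of $B\mu/\sqrt2$; see the end of Appendix A. Such a curator therefore needs at least $(\sqrt2-o(1))\sqrt{\ln M}/(\epsilon\mu)$ scores.

### B. One-Shot Protocols

**Theorem 2.** *Every accurate one-shot protocol of influence $\mu$ satisfies*
$$N\epsilon\mu\left(\frac{12}{\ln(M/4)}+2(n-1)\epsilon\right)\ge1-2\delta. \tag{7}$$

*Proof:* See Appendix B.

An encoder that is linear in the local histogram has the form $\phi_k(\boldsymbol s)=\sum_i\psi_k(s_i)$. It produces the same received signal as $n$ devices with one score each. Hence (7) with $n=1$ applies to every TBMA codebook, orthogonal or not, and gives $N\ge c\ln M/(\epsilon\mu)$. Reaching the bound of Theorem 1 requires a nonlinear encoder.

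## V. Pairwise Wireless Federated Conformal Prediction

In this section, $n\ge2$. The protocol spends almost all its influence on finding nodes of mass about $\epsilon$ or more. The remainder is spent on pairs of scores, which reveal the ranks of those nodes and of their children.

### A. Communication Protocol

Put $\ell=\lceil L^{1/4}\rceil$ and $D=\lceil L/\ell\rceil$, and use the $2^\ell$-ary tree of depth $D$. A *block* of a node is a dyadic interval of $2^j$ of its children, with $0\le j<\ell$.

Each device splits its scores into $\lfloor n/2\rfloor$ disjoint ordered pairs $(S,S')$, using their indices. It sends the four vectors of counts below. Here $c$ ranges over non-root nodes, $u$ is the parent of $c$ in the third row, and $I$ ranges over the blocks of each non-leaf node $u$ in the last row.

| Statistic | What is counted | Sensitivity $\Delta$ |
|---|---|---|
| Mass | scores in $c$ | $\sqrt{2D}$ |
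| Position | pairs with $S\in c$ and $S'$ to the left of $c$ | $\sqrt{2D}$ |
| Split | pairs with $S\in c$ and $S'\in u\setminus c$ | $\sqrt2$ |
| Prefix | pairs in different children of $u$, with $\max\{S,S'\}\in I$ | $\sqrt{2\ell}$ |

One score or pair contributes to at most $D$, $D$, $1$ and $\ell$ entries, respectively, which gives the sensitivities. For the last two rows, this holds because a pair separates at no more than one node.

The mass statistic uses influence $\mu\sqrt{1-3\beta^2}$, and each of the others uses $\beta\mu$, for a small constant $\beta>0$. Omitting entries that concern only padded levels leaves $T=O(M)$.

### B. Estimate of the Distribution Function

The server divides each noisy count by the total number of scores or pairs. The first three statistics then estimate $w_c$, $w_ca_c$ and $w_c(w_u-w_c)$. Denote the first estimate by $\hat w_c$. Let $\hat a_c$ be the position estimate divided by $\hat w_c$, with $\hat a=0$ at the root.

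For a child $c$ of $u$, the children up to and including $c$ form a disjoint union of at most $\ell$ blocks. Summing the prefix estimates over these blocks gives an estimate $\hat V_c$ of
$$V_c=(b_c-a_u)^2-\sum_{c'\le c}w_{c'}^2, \tag{8}$$
where $c'$ ranges over children of $u$. Indeed, (8) is the probability that both scores fall in these children, but not in the same one.

Only children of appreciable mass contribute much to the sum in (8). Put $\kappa=\eta^2/8$ and $\tau=\kappa^2/3$. The server *lists* a child $c$ if $\hat w_c\ge\epsilon-8\eta$ or if its split estimate is at least $2\tau$. It then sets
$$\hat b_c=\hat a_u+\Big[\hat V_c+\sum_{c'\le c,\ c'\text{ listed}}\hat w_{c'}^2\Big]_+^{1/2}, \tag{9}$$
where $[x]_+=\max\{x,0\}$, and runs the search of Sec. III-B.

### C. Reliability and Optimality

**Theorem 3.** *Fix $n\ge2$, $\alpha$, $\epsilon$ and $\delta$. As $M\to\infty$, uniformly in $\mu\in(0,1]$,*
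$$N^*=(2+o(1))\,\frac{\sqrt{\ln M}}{\epsilon\mu}. \tag{10}$$
*Pairwise WFCP attains any leading constant larger than $2$, for suitable $\beta$ and $\eta$. No protocol with feedback attains a constant smaller than $2$.*

*Proof:* See Appendix C.

By Sec. IV-A, the protocol is also within a factor $\sqrt2+o(1)$ of the best trusted curator.

### D. Energy Requirements

**Corollary 1.** *Fix $n\ge2$, $\alpha$, $\epsilon$ and $\delta$. Replace (4) by the energy constraint $\|\phi_k\|^2\le E$, with $0<E\le1/4$. As $M\to\infty$, the smallest number $K$ of devices that admits a reliable and accurate one-shot protocol satisfies*
$$(1-o(1))\frac{\ln M}{n^2\epsilon^2}\le K^2E\le(2+o(1))\frac{\ln M}{\epsilon^2}.$$

*Proof:* The energy constraint implies influence $2\sqrt E\le1$, so Theorem 1 gives the lower bound. In pairwise WFCP, each vector of counts is a sum of at most $n$ terms of norm at most $\Delta/\sqrt2$. Hence $\|\phi_k\|^2\le n^2\mu^2/2$, and Theorem 3 with $\mu=\sqrt{2E}/n$ gives the upper bound. ∎

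In comparison, (5) requires $K^2E$ to be of order $M$.

## VI. The Optimum at All Accuracy Levels

Theorem 3 keeps $\epsilon$ fixed. As $\epsilon$ decreases, two scores on one device rarely both fall near the target quantile, and Theorem 2 shows that the benefit of pairs must fade. The next result shows that Theorem 2 describes this loss correctly.

**Theorem 4.** *Let $\Lambda=\ln(L/(\epsilon\delta))$ and*
$$R=n+\frac1{\epsilon^2}+\frac1{\epsilon\mu}\min\left\{L,\ \sqrt L+\frac1{(n-1)\epsilon}\right\}, \tag{11}$$
*with $1/0=\infty$. For all $n\ge1$ and all parameters allowed in Sec. II,*
$$c\,\alpha(1-\alpha)\,R\le N^*\le C\Lambda^5R.$$

*Proof:* See Appendix D.

The first two terms of (11) are the data of one device and the sampling cost. The third is the cost of privacy, which has three regimes.

| Range of $(n-1)\epsilon$ | Order of the third term |
|---|---|
| at most $1/L$ | $L/(\epsilon\mu)$ |
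| between $1/L$ and $1/\sqrt L$ | $1/((n-1)\epsilon^2\mu)$ |
| at least $1/\sqrt L$ | $\sqrt L/(\epsilon\mu)$ |

The quantity $(n-1)\epsilon$ is the expected number of a device's other scores in a window of mass $\epsilon$. If $(n-1)\mu\ge1$, the term $1/((n-1)\epsilon^2\mu)$ is absorbed by the sampling cost. For fixed $\alpha$, one-shot calibration then matches the curator's lower bound at every accuracy, apart from the term $n$ and a factor $O(\Lambda^5)$.

## VII. Conclusions and Outlooks

This paper has determined the calibration size needed by wireless federated CP when channel noise provides privacy. At fixed accuracy and high resolution, two scores per device make feedback unnecessary, down to the leading constant. A change of TBMA codebook cannot achieve the same order.

The results have limitations. Theorem 3 is asymptotic, its error terms decay slowly, and we make no claim about gains at small $M$. Theorem 4 leaves a gap of $O(\Lambda^5)$. We assume i.i.d. scores and exact channel inversion, and the privacy lower bounds of Theorems 1 and 2 do not cover protocols that rely on secret noise added by the devices. Closing the gap and treating heterogeneous devices are directions for future work.

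## Appendix

Let $\mathbf e_m$ denote the point mass at level $m$. The lower bounds use laws that mix level $1$, a middle component and level $M$. The *pattern* records which of these three components generated each calibration score.

### A. Proof of Theorem 1

**First step: The hard family.** For $2\le m\le M-1$, let
$$p_m=q\,\mathbf e_1+\epsilon\,\mathbf e_m+(\alpha-\epsilon)\,\mathbf e_M.$$
Moving any small positive mass from level $1$ to level $m$ makes $Q(q)=Q(q+\epsilon)=m$. The probability that $\theta=m$ is continuous in the law. Hence an accurate protocol outputs $m$ with probability at least $1-\delta$ under $p_m$.

The law of the pattern does not depend on $m$. Condition on the pattern and the seed, and let $B$ be the number of middle scores.

**Second step: Comparison with a reference channel.** Given the past outputs, the $M-2$ possible noiseless signals in round $i$ have pairwise distances at most $B\mu_i$, by (4). Jung's theorem states that a Euclidean set of diameter $d$ lies in a ball of radius $d/\sqrt2$. Thus these signals are within $B\mu_i/\sqrt2$ of the center of their smallest enclosing ball.

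Let $P_m$ be the law of the outputs under hypothesis $m$. Let $P_0$ be their law when each round outputs this center plus noise. Under $P_0$,
$$\ln\frac{dP_m}{dP_0}=\sum_i\langle\boldsymbol\Delta_i,\boldsymbol z_i\rangle-\frac12\sum_i\|\boldsymbol\Delta_i\|^2,$$
where $\boldsymbol\Delta_i$ is determined by the past and $\sum_i\|\boldsymbol\Delta_i\|^2\le r^2:=B^2\mu^2/2$.

Append one scalar observation, ignored by the server, whose shift makes this sum exactly $r^2$. Iterated conditioning gives $\mathbb E_0\exp(t\sum_i\langle\boldsymbol\Delta_i,\boldsymbol z_i\rangle)=e^{t^2r^2/2}$ for all real $t$. The log-likelihood ratio is therefore $\mathcal N(-r^2/2,r^2)$ under $P_0$. The Neyman–Pearson lemma yields
$$P_m(\theta=m)\le\Phi\big(\Phi^{-1}(P_0(\theta=m))+r\big). \tag{12}$$
The right side is increasing and concave in $P_0(\theta=m)$, and these probabilities sum to at most one. The average of (12) over $m$ is thus at most $\Phi(r-t_M)$. Removing the conditioning proves (6).

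**Final step: Consequences.** Markov's inequality gives $\Pr(B>8N\epsilon)\le1/8$. Since $1-\delta\ge3/4$, (6) forces $8N\epsilon\mu/\sqrt2\ge t_M\ge c\sqrt L$.

Next, fix $\xi\in(0,2)$ and suppose $N\epsilon\mu\le(2-\xi)\sqrt{\ln M}$. Since $\mu\le1$, Chebyshev's inequality gives $B\mu\le(2-\xi/2)\sqrt{\ln M}$ with probability $1-o(1)$. Since $t_M\sim\sqrt{2\ln M}$, the right side of (6) tends to zero, a contradiction. ∎

For a curator, let $P_0$ be the output law when the middle scores are replaced by $1$. A $\mu$-GDP mechanism is $B\mu$-GDP under replacement of $B$ scores [5]. This is (12) with $r=B\mu$, and the rest of the argument is unchanged.

### B. Proof of Theorem 2

**First step: The hard family.** Put $m_0=\lfloor M/4\rfloor$ and $H=\sum_{j=1}^{m_0}1/j\ge\ln(M/4)$. Let $\mathcal T=\{m_0+2,\dots,M-m_0-1\}$, so that $|\mathcal T|\ge M/4$. For $t\in\mathcal T$, define
$$\nu_t^\pm=\frac1H\sum_{j=1}^{m_0}\frac{\mathbf e_{t\pm j}}j,\qquad p_t^\pm=(q-\epsilon)\mathbf e_1+2\epsilon\,\nu_t^\pm+(\alpha-\epsilon)\mathbf e_M.$$
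The event in (2) implies $\theta>t$ under $p_t^+$ and $\theta<t$ under $p_t^-$. Hence the two joint laws of the seed and $\boldsymbol v$ have total variation (TV) distance at least $1-2\delta$, for every $t$.

**Second step: A Fourier estimate.** Let $f$ map $[M]$ into a Hilbert space, with $\|f(m)\|\le A$, and extend it by zero to $\mathbb Z$. We use the classical bound $|\sum_{j\le m_0}\sin(j\omega)/j|\le2$. By Parseval's identity,
$$\sum_{t\in\mathbb Z}\Big\|\sum_{j=1}^{m_0}\frac{f(t+j)-f(t-j)}j\Big\|^2\le16MA^2.$$
The Cauchy–Schwarz inequality then gives
$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\big\|\mathbb E_{\nu_t^+}f-\mathbb E_{\nu_t^-}f\big\|\le\frac{8A}H. \tag{13}$$

**Final step: Changing one device at a time.** Condition on the seed and the pattern, whose laws depend on neither $t$ nor the sign. The devices' signals are then independent. Change their middle laws from $\nu_t^-$ to $\nu_t^+$, one device at a time. By data processing, the total TV distance is at most the sum over $k$ of the TV distances between the two laws of $\phi_k(\boldsymbol s_k)+\boldsymbol z$.

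Let $J\sim\mathrm{Bin}(n,2\epsilon)$ be the number of middle scores on device $k$. If $J=0$, the distance is zero. If $J\ge2$, any coupling leaves the signals within $J\mu$ of each other, so the distance is at most $J\mu/2\le J(J-1)\mu/2$.

If $J=1$, the signal is a fixed vector plus $\psi(m)$, where $m$ is the middle score and $\|\psi(m)\|\le\mu$. Define the following element of $L^2(\mathcal N(\boldsymbol0,\mathbf I))$:
$$f(m):\ \boldsymbol z\mapsto\exp\big(\langle\psi(m),\boldsymbol z\rangle-\|\psi(m)\|^2/2\big)-1.$$
Its squared norm is $e^{\|\psi(m)\|^2}-1\le2\mu^2$. The TV distance is half the $L^1$ norm of $\mathbb E_{\nu_t^+}f-\mathbb E_{\nu_t^-}f$, and hence at most half its $L^2$ norm. By (13), its average over $t$ is at most $6\mu/H$.

Averaging over $t$, the pattern and the seed gives
$$1-2\delta\le K\Big(2n\epsilon\cdot\frac{6\mu}H+\frac\mu2\,n(n-1)(2\epsilon)^2\Big),$$
which implies (7). ∎

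### C. Proof of Theorem 3

Theorem 1 gives the lower bound. For the upper bound, fix $\xi>0$, and let $N$ be the smallest multiple of $n$ that is at least $(2+\xi)\sqrt{\ln M}/(\epsilon\mu)$. Choose $\beta,\eta>0$ so small that
$$\frac{2\epsilon}{(2+\xi)\sqrt{1-3\beta^2}}<\epsilon-10\eta. \tag{14}$$
All asymptotic estimates below are uniform in $p$ and $\mu$. We have $N\mu=\Theta(\sqrt L)$ and $N=\Omega(\sqrt L)$, and there are at least $N/3$ i.i.d. pairs.

Call a node *heavy* if its mass is at least $\tau$. There are $O(D)$ heavy nodes, with $O(2^\ell D)$ children in total. These sets depend only on $p$, so we may take union bounds over them.

**First step: Sampling errors.** Consider the mass, position and split frequencies, and the frequency estimating $V_c$, for all children $c$ of heavy nodes. Each is an average of i.i.d. indicators. By Hoeffding's inequality, with probability $1-o(1)$ they are all within $O(\sqrt{\ell/N})=o(1)$ of their means.

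**Second step: Channel errors.** Among $m$ centered Gaussian variables of standard deviation at most $\sigma$, the largest modulus exceeds $\sigma\sqrt{2\ln(mL)}$ with probability at most $2/L$.

The noise in $\hat w_c$ has standard deviation
$$\sigma_1=\frac{\sqrt{2D}}{N\mu\sqrt{1-3\beta^2}}=O(\ell^{-1/2}).$$
Since $\ln L=o(\ell)$ and $D\ell\ln2\sim\ln M$, its maximum over the children of heavy nodes is at most
$$(1+o(1))\,\sigma_1\sqrt{2\ell\ln2}=(1+o(1))\frac{2\sqrt{\ln M}}{N\mu\sqrt{1-3\beta^2}}.$$
By (14), this is below $\epsilon-10\eta$ for large $M$.

Over the heavy nodes alone, the noise in the mass and position estimates is $O(\sqrt{(\ln L)/\ell})=o(1)$.

The noise in a split estimate has standard deviation $O(L^{-1/2})$. That in $\hat V_c$ has standard deviation $O(\ell L^{-1/2})$, since it sums at most $\ell$ independent terms. The maximum of both over the children of heavy nodes is $O(\ell^{3/2}L^{-1/2})=o(1)$.

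Therefore, with probability $1-o(1)$, the following statements hold together.

- (a) Every child $c$ of a heavy node has $|\hat w_c-w_c|\le\epsilon-9\eta$.
- (b) Every heavy non-root node has mass and position estimates with error $o(1)$. Hence $\hat a_u=a_u+o(1)$ for all heavy $u$.
- (c) Every child $c$ of a heavy node has its split estimate and $\hat V_c$ within $o(1)$ of their targets.

**Final step: The list and the estimate (9).** Let $w_u\ge\epsilon-6\eta$. Then $u$ is heavy.

Every listed child of $u$ is heavy. Indeed, if $\hat w_c\ge\epsilon-8\eta$, then (a) gives $w_c\ge\eta\ge\tau$. If the split estimate is at least $2\tau$, then (c) gives $w_c\ge w_c(w_u-w_c)\ge\tau$.

Conversely, every child with $w_c\ge\kappa$ is listed. If $w_u-w_c\ge\kappa$, then $w_c(w_u-w_c)\ge3\tau$, and (c) applies. Otherwise, $w_c>\epsilon-6\eta-\kappa\ge\epsilon-7\eta$, and (b) gives $\hat w_c\ge\epsilon-8\eta$.

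The unlisted children thus contribute at most $\kappa$ to the sum in (8). There are at most $1/\tau$ listed children, each estimated with error $o(1)$. Hence the bracket in (9) is within $\kappa+o(1)$ of $(b_c-a_u)^2$. Using $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, we obtain, for large $M$,
$$|\hat b_c-b_c|\le\sqrt{\kappa+o(1)}+o(1)\le\eta.$$
The failure probability is eventually below $\min\{\delta,\eta\}$, so Lemma 1 applies. Since $\xi$ is arbitrary, (10) follows. ∎

### D. Proof of Theorem 4

**First step: The lower bound.** Clearly $N\ge n$. Accuracy also requires distinguishing the two laws on $\{1,2\}$ with masses $q-\epsilon$ and $q+\epsilon$ at level $1$. Their Kullback–Leibler divergence, in this order, is at most $8\epsilon^2/(\alpha q)$. Pinsker's inequality therefore gives $N\ge\alpha q/(16\epsilon^2)$. Theorems 1 and 2 give
$$N\epsilon\mu\ge c\sqrt L,\qquad N\epsilon\mu\ge c\min\{L,1/((n-1)\epsilon)\}.$$
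Together, these four bounds prove the lower bound.

**Second step: A linear estimate.** For the upper bound, use the binary tree of depth $L$ and put $\eta=\epsilon/8$ and $\delta'=\min\{\delta,\eta\}$. Now call a node *heavy* if its mass is at least $\epsilon/4=\epsilon-6\eta$. There are $O(L/\epsilon)$ heavy nodes.

The devices send the counts of all non-root nodes with influence $\mu/\sqrt2$. Set $\hat w=1$ at the root. Each other $\hat w_u$ has channel noise of standard deviation $2\sqrt L/(N\mu)$. By Hoeffding's inequality and Gaussian tails, two statements hold together with probability at least $1-\delta'/2$.

First, all heavy nodes and their children satisfy
$$|\hat w_u-w_u|\le e_1:=C\sqrt\Lambda\Big(\frac1{\sqrt N}+\frac{\sqrt L}{N\mu}\Big).$$

Second, for each heavy $u$, the sum of $\hat w$ over the left siblings of $u$ and of its ancestors estimates $a_u$ within $C\sqrt\Lambda\,(N^{-1/2}+L/(N\mu))$. Here we use that these siblings form one interval and carry at most $L$ independent noise terms.

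Given an estimate $\hat a_u$, set $\hat b_c=\hat a_u+\hat w_c$ for the left child and $\hat b_c=\hat a_u+\hat w_u$ for the right child. By Lemma 1, for every $n$ it suffices that
$$N\ge C\Lambda\Big(\frac1{\epsilon^2}+\frac L{\epsilon\mu}\Big). \tag{15}$$
The remaining steps give a second estimate of $a_u$ when $n\ge2$.

**Third step: Statistics of isolated pairs.** A *span* of scale $j\ge0$ is a pair $(u,u')$, where $u'$ descends from $u$ and their depths are $i2^j$ and $(i+1)2^j$ for an integer $i$. Let $\lambda^-$ and $\lambda^+$ be the masses in $u$ to the left and to the right of $u'$.

For each power of two $g$ with $2\le g\le\min\{n,4/\epsilon\}$, every device splits its scores by index into $\lfloor n/g\rfloor$ groups of size $g$. For each span, let $A^-$ count the groups with exactly two scores in $u$, one in $u'$ and one to the left of $u'$. Define $A^+$ in the same way for the right side.

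To bound the sensitivity, fix $g$ and $j$, and consider nodes at depths divisible by $2^j$. Call such a node *active* for a group if it contains exactly two of the group's scores and they separate within the next $2^j$ levels. An active node contributes at most two unit entries, and an inactive node contributes none.

A root-to-leaf path contains at most one active node. Indeed, two nested active nodes would contain the same two scores, and these would separate before reaching the lower node. Inserting a score affects only nodes on its path, so it changes at most four entries, each by one. A replacement thus changes the vector by at most $4$ in norm.

There are $O(\Lambda^2)$ choices of $(g,j)$. All these counts can therefore be sent with influence $\mu/\sqrt2$ and noise of standard deviation $O(\Lambda/\mu)$.

Each total $A^\pm$ is binomial with mean $\gamma\lambda^\pm$, where
$$\gamma=K\lfloor n/g\rfloor\,g(g-1)\,w_{u'}(1-w_u)^{g-2}$$
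and $0^0=1$. Apply Bernstein's inequality and a union bound over all $g$ and all spans with $u'$ heavy. With probability at least $1-\delta'/2$, the received counts satisfy
$$|\hat A^\pm-\gamma\lambda^\pm|\le C\big(\sqrt{\gamma w_u\Lambda}+\Lambda^{3/2}/\mu\big). \tag{16}$$
Since (16) holds for all these choices at once, the server may select among them using the received signal.

**Fourth step: Decomposing a path.** Assume $e_1\le\epsilon/64$, and consider the path from the root to a heavy node $u^*$. For $u$ on this path, let $\tilde w_u$ be the minimum of $\hat w$ over $u$ and its ancestors. True masses are nonincreasing along the path, so $|\tilde w_u-w_u|\le e_1$. In particular,
$$15/16\le\tilde w_u/w_u\le17/16,\qquad\epsilon/8<\tilde w_u\le1.$$

Cut the path into maximal runs on which $\lceil\log_2\tilde w_u\rceil$ is constant. There are $O(\Lambda)$ runs, and true masses within a run differ by a factor of at most $3$. A dyadic decomposition of depths splits each run into $O(\Lambda)$ spans.

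The value $a_{u^*}$ is the sum of $\lambda^-$ over these spans, plus the mass of the left sibling, if any, at each step between runs. Each such sibling is a child of a heavy node, so $\hat w$ estimates its mass within $e_1$.

**Final step: Estimating one span.** For a span $(u,u')$ within a run, take the largest power of two
$$g\le\min\big\{n,\max\{2,1/(2\tilde w_u)\}\big\}.$$
This group size is available, because $\tilde w_u>\epsilon/8$. It satisfies $gw_u\ge c\min\{n\epsilon,1\}$. If $g>2$, then $w_u\le1/g$, so $(1-w_u)^{g-2}\ge1/e$ in all cases. Since $w_{u'}\ge w_u/3$, it follows that $\gamma\ge cNgw_u$.

Put $x^\pm=[\hat A^\pm]_+/\gamma$. By (16),
$$|x^\pm-\lambda^\pm|\le e_2:=C\Big(\sqrt{\frac\Lambda N}+\frac{\Lambda^{3/2}}{N\mu\min\{n\epsilon,1\}}\Big).$$
The server does not know $\gamma$, but it can compute the ratio $\rho=x^-/(x^-+x^+)\in[0,1]$, with $0/0=0$. It estimates $\lambda^-$ by $\hat\lambda^-=\rho\,(\tilde w_u-\tilde w_{u'})$. Since $\lambda^-+\lambda^+=w_u-w_{u'}$,
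$$|\hat\lambda^--\lambda^-|\le\rho\,\big|(\tilde w_u-\tilde w_{u'})-(x^-+x^+)\big|+|x^--\lambda^-|\le2e_1+3e_2.$$

Summing along the path estimates $a_{u^*}$ within $O(\Lambda^2(e_1+e_2))$, simultaneously for all heavy $u^*$. Hence $e_1\le\epsilon/64$ and the hypothesis of Lemma 1 both hold when
$$N\ge C\Lambda^5\left(\frac1{\epsilon^2}+\frac1{\epsilon\mu}\Big(\sqrt L+\frac1{(n-1)\epsilon}\Big)\right). \tag{17}$$
Taking the better of (15) and (17), and rounding up to a multiple of $n$, proves the upper bound. ∎
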